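# The randomized pairwise likelihood is asymptotically a true likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized pairwise likelihood keeps each term of a pairwise log-likelihood with probability $\pi$. Mazo, Karlis and Rau showed that, in smooth models and when $\pi$ vanishes slowly enough, its maximizer is asymptotically normal without a sandwich correction. We prove that the whole function is close to the true likelihood of an independent sample, uniformly over the parameter space. With $A$ pairs of variables, the error is of order $\sqrt{A\pi}$ at every sample size, and this order cannot be improved. A local entropy bound replaces all assumptions of differentiability and identifiability. Limit laws of maximum likelihood estimators and likelihood ratio tests, Gaussian or not, therefore carry over. We also determine, with no assumption on the model, when the selected data can be made equal to an independent sample with probability tending to one. For Gaussian copulas with Poisson marginals, this happens if and only if $\pi^2\log n/\log\log n\to0$.

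*Keywords:* composite likelihood; randomization; coupling; nonregular models; multivariate count data

## 1 Introduction

Pairwise likelihoods make it possible to fit multivariate models whose joint density is out of reach (Lindsay, 1988). Their factors are dependent, however, and so likelihood theory does not apply to them as it stands. Variances take a sandwich form, likelihood ratio statistics converge to weighted sums of chi-squared variables (Varin et al., 2011), and posterior distributions need calibration (Ribatet et al., 2012).

Random selection of the factors was studied by Dillon and Lebanon (2010) as a way to save computation. Mazo et al. (2024), hereafter MKR, found that it can also remove the sandwich. We refer to their statements as numbered in the preprint of November 2022. Their main result, Theorem 3, says that if each term is kept with probability $\pi_n\to0$, then the maximizer $\hat\theta_n$ satisfies

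$$\sqrt{n\pi_n}\,(\hat\theta_n-\theta_0)\rightsquigarrow N(0,S^{-1}),\tag{1}$$

where $S$ is the sum of the bivariate Fisher information matrices. It requires three square integrable derivatives, and a condition, their (4), that ties $\pi_n$ to the tails of those derivatives. Related normal limits have since been obtained for stochastic gradient algorithms (Alfonzetti et al., 2025), spatial data (Bevilacqua et al., 2026) and networks (Wang et al., 2026). These results rest on expansions of a score vector. They do not cover jumps in the density or loss of identifiability.

We show that (1) is one instance of a general fact. Theorem 1 couples the randomized pairwise likelihood with a true likelihood, at the optimal rate, in regular and nonregular models alike. It yields (1) under weaker smoothness and without condition (4), and it yields non-Gaussian limits by the same argument. Theorem 2 makes no assumption on the model. It gives a necessary and sufficient condition for the selected data to agree exactly with an independent sample.

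Some of the tools are borrowed. Truncating log-likelihood ratios and working on Hellinger shells follows Wong and Shen (1995). The use of a logarithmic Sobolev inequality for Poisson approximation follows Kontoyiannis et al. (2005). Theorem 2 is related to the broken sample problem, which asks whether two unlabelled samples are dependent, and in which the $\chi^2$-information plays the central role (Bai and Hsing, 2005; Elimelech and Huleihel, 2024; Jiao et al., 2025). Our lower bound is a two-sample argument of that kind. The upper bound has to control interactions of all orders among $A$ overlapping samples.

Section 2 sets up the comparison. Section 3 contains the main result and its consequences. Section 4 treats exact agreement, which Section 5 applies to copula models. Section 6 concludes. The proofs are in the appendices.

## 2 The randomized pairwise likelihood and a reference likelihood

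### 2.1 Definitions

Let $X_1,\dots,X_n$, called the rows, be i.i.d. random vectors in $\mathbf R^d$, $d\ge3$. Write $\mathcal A$ for the set of pairs of coordinates and $A=d(d-1)/2$ for its size. The subvector $X_i^{(a)}$ has law $P_a$, with density $f_a(\cdot;\theta_0)$ relative to a $\sigma$-finite measure. The parameter ranges over a Borel set $\Theta\subset\mathbf R^q$, and each $f_a$ is finite and jointly Borel. Suprema over $\Theta$ are then universally measurable. We write $\mu f$ for $\int f\,d\mu$.

Let the weights $W_i^{(a)}$ be independent Bernoulli variables with parameter $\pi$, independent of the rows. The selected data form the point measure

$$\xi=\sum_{i=1}^n\sum_{a\in\mathcal A}W_i^{(a)}\,\delta_{(a,X_i^{(a)})}\qquad\text{on }\mathcal Y=\mathcal A\times\mathbf R^2 .$$

It does not record the row from which a point came. Its expected number of points is $m=n\pi A$.

The function $g_\theta(a,x)=f_a(x;\theta)/A$ is a probability density on $\mathcal Y$. Let $Q$ be the law with density $g_{\theta_0}$, and put $\lambda=mQ=\mathrm E\,\xi$. The *reference sample* $\xi^*$ is a Poisson process with intensity $\lambda$. In other words, it is an i.i.d. sample from $Q$ whose size is Poisson with mean $m$. Define

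$$R(\theta)=\prod_{y\in\xi}\frac{g_\theta(y)}{g_{\theta_0}(y)},\qquad R^*(\theta)=\prod_{y\in\xi^*}\frac{g_\theta(y)}{g_{\theta_0}(y)},$$

with points counted according to multiplicity. The first function is the randomized pairwise likelihood ratio, and its maximizers are the estimators of MKR. The second is a true likelihood ratio.

Given a coupling of $\xi$ and $\xi^*$, put

$$\Delta=\sup_{\theta\in\Theta}\frac{|R(\theta)-R^*(\theta)|}{\max\{1,R(\theta),R^*(\theta)\}} .$$

This is a relative error wherever one of the ratios exceeds one, and an absolute error elsewhere.

### 2.2 An assumption on the size of the model

Let $h(\theta)^2=\int(\sqrt{g_\theta}-\sqrt{g_{\theta_0}})^2$ and $w_\theta=\max\{\log(g_\theta/g_{\theta_0}),-2\}$. A bracket of size $\delta$ is a set $\{w:w_1\le w\le w_2\}$ with $\|w_2-w_1\|_{L_2(Q)}\le\delta$.

**Assumption 1.** *There is a nonincreasing function $\mathcal E$ with $\int_0^1\sqrt{\mathcal E(u)}\,du<\infty$ such that, for all $\delta>0$ and $0<u\le1$, the class $\{w_\theta:h(\theta)\le\delta\}$ is covered by at most $e^{\mathcal E(u)}$ brackets of size $u\delta$.*

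This is a form of the usual local entropy condition for finite-dimensional models. It does not depend on the parametrization, and it passes to every submodel containing $\theta_0$. The next proposition gives a way to check it.

**Proposition 1.** *Suppose that, for some positive $\alpha,c,K,t_0$ and all $\theta\in\Theta$,*

*(i) $h(\theta)\ge c\|\theta-\theta_0\|^\alpha$;*

*(ii) $\big\|\sup_{\|\theta'-\theta\|\le t}|w_{\theta'}-w_\theta|\big\|_{L_2(Q)}\le Kt^\alpha$ for $t\le t_0$.*

*Then Assumption 1 holds.*

Smooth models have $\alpha=1$. Smaller exponents accommodate jumps and cusps of the kind studied by Ibragimov and Has'minskii (1981).

## 3 Uniform approximation by a true likelihood

### 3.1 Main result

**Theorem 1.** *Suppose that Assumption 1 holds. For all $n\ge1$, $d\ge3$ and $0<\pi\le1$, there is a coupling of $\xi$ and $\xi^*$ such that*

$$\mathrm E\,\Delta\le K\sqrt{A\pi},$$

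*where $K$ depends only on $\mathcal E$.*

The bound involves neither the sample size nor the dependence between the pairs. The coupling keeps the points that are alone in their row and replaces the others by independent ones. The replaced points make up an expected fraction at most $A\pi$ of the sample, although their number may tend to infinity.

### 3.2 Consequences for estimators and tests

In this subsection the model is fixed. A *near-maximizer* is an estimator, possibly randomized, at which the logarithm of the likelihood under consideration is within $o_P(1)$ of its supremum.

**Corollary 1.** *Suppose that Assumption 1 holds, $\pi_n\to0$ and $n\pi_n\to\infty$. Consider i.i.d. samples of size $k$ from $Q$, in the model $\{g_\theta\}$.*

*(i) Suppose that $k^\gamma(\tilde\theta_k-\theta_0)\rightsquigarrow\mathcal L$ for all near-maximizers $\tilde\theta_k$ of the likelihood, along any sequence of sizes $k\to\infty$. Then $m^\gamma(\hat\theta_n-\theta_0)\rightsquigarrow\mathcal L$ for all near-maximizers $\hat\theta_n$ of $R$.*

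*(ii) Let $\Theta_0$ be a Borel subset of $\Theta$ containing $\theta_0$. If the likelihood ratio statistic for $\Theta_0$ converges in law to $\mathcal L$ as $k\to\infty$, then so does $2\log(\sup_\Theta R/\sup_{\Theta_0}R)$.*

For smooth models, let $\dot\ell_a$ be the gradient of $\log f_a$ at $\theta_0$, and let $S=\sum_aP_a\dot\ell_a\dot\ell_a^\top$.

**Corollary 2.** *Let $\Theta$ be compact with $\theta_0$ in its interior, and let $h(\theta)>0$ for $\theta\ne\theta_0$. Suppose that*

*(a) for some $t_0>0$ and $L\in L_2(Q)$, we have $|\log g_\theta-\log g_{\theta'}|\le L\|\theta-\theta'\|$ whenever $\|\theta-\theta'\|\le t_0$;*

*(b) $\log g_\theta$ is differentiable at $\theta_0$ almost surely, $S$ is nonsingular, and*

$$A\,Q\log(g_\theta/g_{\theta_0})=-\tfrac12(\theta-\theta_0)^\top S(\theta-\theta_0)+o(\|\theta-\theta_0\|^2).$$

*If $\pi_n\to0$ and $n\pi_n\to\infty$, then (1) holds and $2\log\sup_\Theta R\rightsquigarrow\chi^2_q$.*

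Corollary 2 contains Theorem 3 of MKR, with $\Theta$ equal to their compact set. Indeed, their Assumption 1 gives (a) by Taylor's formula on finitely many balls, and (b) by the Bartlett identities. Their Assumption 2 gives $h>0$ away from $\theta_0$. Their condition (4) is reduced to its consequence $n\pi_n\to\infty$.

**Remark 1.** Neither condition on $\pi_n$ can be dropped. If $n\pi_n$ stays bounded, then $\xi$ is empty with probability bounded away from zero. If $\pi_n$ is constant, Theorem 1 of MKR shows that the limiting variance contains the covariances between the scores.

### 3.3 A change-point example and optimality of the rate

**Example 1.** Let $U$ have density $1+\theta_1(\mathbf 1\{u\le\theta_2\}-\theta_2)$ on $[0,1]$, with $\Theta=[0,\frac12]\times[\frac14,\frac34]$ and $\theta_0=(0,\frac12)$. The first coordinate of a row is $U$. The other coordinates are either independent uniform variables or all equal to $U$. The number $A_0$ of pairs that involve $U$ is $d-1$ in the first case and $A$ in the second.

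The density is discontinuous, and $\theta_2$ is not identifiable at $\theta_0$.

**Proposition 2.** *Example 1 satisfies Assumption 1, with $\mathcal E$ not depending on $d$. Moreover:*

*(i) If $d$ is fixed, $\pi_n\to0$ and $n\pi_n\to\infty$, then, for a Brownian bridge $\mathbb B$,*

$$2\log\sup_\Theta R\rightsquigarrow\sup_{1/4\le v\le3/4}\frac{\max\{\mathbb B(v),0\}^2}{v(1-v)} .$$

*(ii) There is an absolute constant $c>0$ such that, if $A_0\pi\le\frac14$ and $n=\lceil(A_0\pi)^{-2}\rceil$, then every coupling has $\mathrm E\,\Delta\ge c\sqrt{A_0\pi}$.*

Part (ii) shows that the bound of Theorem 1 is optimal in both $\pi$ and $A$.

## 4 Exact agreement without assumptions on the model

We now ask when $\xi$ and $\xi^*$ can be made equal. The answer depends only on the law of a row.

For $a\neq b$, let $r_{ab}$ be the density of the law of $(X_1^{(a)},X_1^{(b)})$ relative to $P_a\otimes P_b$. It is set to $+\infty$ on a $P_a\otimes P_b$-null set carrying the singular part. Define

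$$\kappa_n=\max_{a\ne b}\ \mathrm E\min\{n,\ r_{ab}(X_1^{(a)},X_1^{(b)})\}.$$

Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance between two laws, and $\mathrm{TV}$ for their total variation distance.

**Theorem 2.** *For every law of $X_1$ and all $n\ge1$, $d\ge3$ and $0<\pi\le1$,*

$$\frac{\pi^2\kappa_n}{128+\pi^2\kappa_n}\le H^2(\xi,\xi^*)\le625\,A^2\pi^2\kappa_n,\qquad \mathrm{TV}(\xi,\xi^*)\ge1-\frac{256}{\pi^2\kappa_n}.$$

*In particular, for fixed $d$, couplings with $\Pr(\xi=\xi^*)\to1$ exist if and only if $\pi_n^2\kappa_n\to0$.*

The theorem covers every estimator, test, confidence set and posterior distribution computed from $\xi$. The law of each is within $25A\pi\sqrt{\kappa_n}$, in total variation, of its law under independent sampling. The fitted model may be misspecified or of infinite dimension.

Beyond this threshold, some assumption on the model is needed for the conclusion of Theorem 1.

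**Example 2.** Let the first coordinate have density proportional to $|x-\theta|^{-1/2}e^{-|x-\theta|}$ for $x\neq\theta$, with $\Theta=[-1,1]$. Let the other coordinates be independent standard Gaussian variables. Then $\kappa_n=n$.

If $n\pi_n^2\not\to0$, then along a subsequence, with probability bounded away from zero, two points of $\xi$ share a value $x\in(-1,1)$ of the first coordinate. As $\theta\to x$, the ratio $R$ then grows at least like $|\theta-x|^{-1}$, whereas $R^*=O(|\theta-x|^{-1/2})$. On that event $\Delta=1$ under every coupling. In this model, therefore, $\mathrm E\,\Delta\to0$ is achievable if and only if $n\pi_n^2\to0$.

## 5 Copula models for count data

Let $p_j(x)=\Pr(X_{1j}=x)$ and

$$D_n=\max_j\ \mathrm E\min\{n,\ 1/p_j(X_{1j})\}.$$

Up to a constant factor, $D_n$ is the largest expected number of distinct values in a column of the data. For Gaussian copulas, which are the main application in MKR, it determines the threshold.

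**Proposition 3.** *Let $X_1$ have arbitrary marginals and a Gaussian copula whose correlation matrix is nonsingular, with condition number $\varrho$. Then $D_n/4\le\kappa_n\le\varrho^4D_n$. For a fixed law, the necessary and sufficient condition of Theorem 2 is as follows.*

| Marginals | Condition |
|---|---|
| finitely supported | $\pi_n\to0$ |
| Poisson | $\pi_n^2\log n/\log\log n\to0$ |
| negative binomial | $\pi_n^2\log n\to0$ |
| continuous | $n\pi_n^2\to0$ |

For these count models, exact agreement thus holds with $\pi_n=n^{-\alpha}$ for every $\alpha>0$. This is so even though, for $\alpha<1/2$, on the order of $n^{1-2\alpha}$ rows contribute several dependent terms.

## 6 Conclusions

When the sampling parameter is small, the randomized pairwise likelihood can be treated as a likelihood. In models of finite local entropy this holds uniformly in the parameter, as soon as $A\pi\to0$. In fixed dimension it holds exactly, for all models at once, when $\pi^2\kappa_n\to0$.

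Two questions are left open. The rate in Theorem 1 is optimal in the worst case, but particular models admit better couplings, and we have not found the best rate for smooth ones. Also, the two Hellinger bounds of Theorem 2 match in $n$, in $\pi$ and in the law of the data, but not in $d$.

## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2025). When composite likelihood meets stochastic approximation. arXiv:2310.04165.

Bai, Z. and T. Hsing (2005). The broken sample problem. *Probability Theory and Related Fields 131*, 528–552.

Bevilacqua, M., F. Cuevas-Pacheco, and C. Caamaño-Carrillo (2026). Fast stochastic nearest neighbor pairwise composite likelihood for massive spatial datasets. arXiv:2607.06142.

Bobkov, S. G. and M. Ledoux (1998). On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. *Journal of Functional Analysis 156*, 347–365.

Dillon, J. V. and G. Lebanon (2010). Stochastic composite likelihood. *Journal of Machine Learning Research 11*, 2597–2633.

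Elimelech, D. and W. Huleihel (2024). Detection of correlated random vectors. arXiv:2401.13429.

Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jiao, S., Y. Wu, and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kontoyiannis, I., P. Harremoës, and O. Johnson (2005). Entropy and the law of small numbers. *IEEE Transactions on Information Theory 51*, 466–472.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics 80*, 221–239.

Mazo, G., D. Karlis, and A. Rau (2024). A randomized pairwise likelihood method for complex statistical inferences. *Journal of the American Statistical Association 119*, 2317–2327. Preprint hal-03126620v3 (2022).

Ribatet, M., D. Cooley, and A. C. Davison (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. *Statistica Sinica 22*, 813–845.

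van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Varin, C., N. Reid, and D. Firth (2011). An overview of composite likelihood methods. *Statistica Sinica 21*, 5–42.

Wang, Y., C. Leng, and G. Yin (2026). Scalable composite likelihood inference for directed probit networks. arXiv:2611.19522.

Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics 23*, 339–362.

## A Proofs of the theorems

Put $\varepsilon=A\pi$ and $\Theta(\rho)=\{\theta:\sqrt m\,h(\theta)\le\rho\}$. In the proofs of Theorem 1 and Lemma A.2, $K$ denotes constants that depend only on $\mathcal E$. We use the standard inequalities $\mathrm{TV}\le H$, $H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.

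With $t=\sqrt{g_\theta/g_{\theta_0}}$, we have $w_\theta\le2(t-1)$ and $|w_\theta|\le4|t-1|$. Integration gives

$$Qw_\theta\le-h(\theta)^2,\qquad\|w_\theta\|_{L_2(Q)}\le4h(\theta).\tag{2}$$

Let $\tilde\xi$ be defined like $\xi$, but from a Poisson number of rows with mean $n$. Split it as $\tilde\xi=\xi_0+\xi_1$, where $\xi_0$ comes from the rows with exactly one selected pair. The two parts are independent. The first is a Poisson process with intensity $s\lambda$, where $s=(1-\pi)^{A-1}\ge1-\varepsilon$. The second has mean $(1-s)\lambda$.

The proofs rest on four lemmas, established in Appendix C.

**Lemma A.1.** *If $\varepsilon\le\frac12$, then $H^2(\xi,\tilde\xi)\le2\varepsilon^2$.*

**Lemma A.2.** *Under Assumption 1, the class $\{w_\theta:\theta\in\Theta(\rho)\}$ has an envelope $F_\rho$ with $\lambda F_\rho^2\le K\rho^2$. Moreover, let $\Xi$ be a Poisson process with finite intensity $\mu$. Let $\Gamma$ be a positive linear map from functions on $\mathcal Y$ to functions on the state space of $\Xi$, such that $\mu(\Gamma f)^2\le v\,\lambda f^2$ for all $f$. Then*

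$$\mathrm E\sup_{\theta\in\Theta(\rho)}|(\Xi-\mu)\Gamma w_\theta|^2\le Kv\rho^2 .$$

**Lemma A.3.** *For every law of $X_1$, we have $1\le D_n\le4\kappa_n$.*

**Lemma A.4.** *Let $\mathcal Y_0$ be a finite set. For its nonempty subsets $I$, let $M_I$ be independent Poisson variables with means $\mu_I$, where $\mu_y:=\mu_{\{y\}}>0$ for all $y$. Put $Z=\sum_IM_I\mathbf 1_I$ and $\nu_T=\sum_{I\supset T}\mu_I$. Then*

$$\mathrm{KL}\Big(Z\,\Big\|\bigotimes_{y}\mathrm{Poisson}(\nu_{\{y\}})\Big)\le\sum_{|T|\ge2}|T|\,\frac{\nu_T^2}{\prod_{y\in T}\mu_y}.$$

### Proof of Theorem 1

Since $\Delta\le1$, we may assume $\varepsilon\le\frac12$. By Lemma A.1, we can couple $\xi$ and $\tilde\xi$ so that they differ with probability at most $\sqrt2\,\varepsilon$. It therefore suffices to prove the bound with $R$ computed from $\tilde\xi$.

Let $\xi_1^*$ be an independent Poisson process with intensity $(1-s)\lambda$. Set $\xi^*=\xi_0+\xi_1^*$, which has the required law. For integers $k\ge0$, define

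$$G_k=\sup_{\Theta(2^k)}|(\xi_0-s\lambda)w_\theta|,\qquad G_k'=\sum_{\zeta\in\{\xi_1,\xi_1^*\}}\ \sup_{\Theta(2^k)}|(\zeta-(1-s)\lambda)w_\theta| .$$

*Moments.* Lemma A.2 applies to $\xi_0$ and $\xi_1^*$ with $\Gamma$ the identity, and with $v=1$ and $v=\varepsilon$ respectively.

For $\xi_1$, let $\Xi$ be the Poisson process of weighted rows with at least two selected pairs. Let $\Gamma f=\sum_aW^{(a)}f(a,X^{(a)})$, so that $\Xi\,\Gamma f=\xi_1f$. A number $l\ge2$ of selected pairs satisfies $l\le2(l-1)$. The Cauchy–Schwarz inequality therefore gives

$$\mu(\Gamma f)^2\le2n\sum_a\sum_{b\ne a}\mathrm E\big[W^{(a)}W^{(b)}f(a,X^{(a)})^2\big]\le2\varepsilon\,\lambda f^2 .$$

Consequently,

$$\mathrm E\,G_k^2\le K4^k,\qquad\mathrm E\,(G_k')^2\le K\varepsilon4^k.\tag{3}$$

*Relative error on a ball.* Let $E_k$ be the event that $F_{2^k}\ge2$ at some point of $\xi_1+\xi_1^*$. Then

$$\Pr(E_k)\le2\varepsilon\,\lambda\{F_{2^k}\ge2\}\le K\varepsilon4^k .$$

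Off $E_k$, and for $\theta\in\Theta(2^k)$, the truncation in $w_\theta$ is inactive at all these points. In that case $R(\theta)$ and $R^*(\theta)$ are the same nonnegative factor multiplied by $\exp(\xi_1w_\theta)$ and $\exp(\xi_1^*w_\theta)$ respectively. The two exponents differ by at most $G_k'$. Putting $\eta_k=G_k'+\mathbf 1_{E_k}$, we obtain in all cases

$$|R-R^*|\le\eta_k\max(R,R^*)\quad\text{on }\Theta(2^k).\tag{4}$$

By (3) and the inequality $\Pr(E_k)\le\Pr(E_k)^{1/2}$, we have $\mathrm E\,\eta_k\le K2^k\sqrt\varepsilon$.

*Decay outside a random ball.* Let $J$ be the largest $k\ge1$ with $G_k>4^k/16$, and let $J=0$ if there is none. By (3) and the Borel–Cantelli lemma, $J$ is finite and $\Pr(J=k)\le K4^{-k}$. Let $E$ be the event that $G_k'>4^k/16$ for some $k$. By (3) again, $\Pr(E)\le K\varepsilon$.

Suppose that $E$ does not occur, that $k>J$ and that $\theta\in\Theta(2^k)\setminus\Theta(2^{k-1})$. Since $\log(g_\theta/g_{\theta_0})\le w_\theta$, inequality (2) gives

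$$\log\max\{R(\theta),R^*(\theta)\}\le\lambda w_\theta+G_k+G_k'\le-4^k/8 .$$

Together with (4), this shows that

$$\Delta\le\mathbf 1_E+\eta_J+\sum_{k\ge1}e^{-4^k/8}\eta_k .$$

The index $J$ is a function of $\xi_0$, and the $\eta_k$ are independent of $\xi_0$. Hence

$$\mathrm E\,\eta_J=\sum_k\Pr(J=k)\,\mathrm E\,\eta_k\le K\sqrt\varepsilon\sum_k2^{-k}.$$

The other terms also have expectation at most $K\sqrt\varepsilon$. ∎

### Proof of Theorem 2

Write $\kappa=\kappa_n$ and $D=D_n$.

**Upper bound.** Put $\delta=\varepsilon^2\kappa$. We may assume $\delta\le1/16$, since $H^2\le2$. Lemma A.3 then gives $\varepsilon^2\le\varepsilon^2D\le4\delta\le\frac14$. In particular $s\ge\frac12$.

Let $V_j=\{x:p_j(x)\ge1/n\}$. The definition of $D$ gives

$$|V_j|+n\Pr(X_{1j}\notin V_j)\le D.\tag{5}$$

Let $\mathcal Y_0$ consist of the points $(a,x)$ such that $P_a\{x\}>0$ and each coordinate of $x$ lies in the corresponding $V_j$. For each $a$ there are at most $D^2$ such points, and $(a,X_1^{(a)})$ falls outside $\mathcal Y_0$ with probability at most $2D/n$.

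*Deleting rows.* Call a row of $\tilde\xi$ bad if its selected points include one of the following:

1. a point outside $\mathcal Y_0$, together with another point;
2. two points $(a,x)$ and $(b,x')$ with $r_{ab}(x,x')>n$;
3. a point $(a,x)\in\mathcal Y_0$ with $P_a\{x\}<\varepsilon/n$, together with two other points.

Given that two or three specified pairs are selected, a row has on average at most $3+\varepsilon\le4$ selected pairs. By a union bound, the expected number $\beta$ of points in bad rows satisfies

$$\beta\le4n\Big(\varepsilon^2\frac{2D}n+\varepsilon^2\frac\kappa n+\varepsilon^3D^2\frac\varepsilon n\Big)\le4(8\delta+\delta+16\delta^2)\le40\delta .$$

Let $\xi'$ be $\tilde\xi$ with the bad rows deleted, and let $\xi''$ be a Poisson process with intensity $\mathrm E\,\xi'$. The measure $\lambda-\mathrm E\,\xi'$ is nonnegative and has mass $\beta$. Thus $\mathrm{TV}(\tilde\xi,\xi')\le\beta$ and $\mathrm{TV}(\xi'',\xi^*)\le\beta$.

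*The remaining rows.* Outside $\mathcal Y_0$, the process $\xi'$ coincides with $\xi_0$. That part is Poisson and is independent of the restriction of $\xi'$ to $\mathcal Y_0$. So $\mathrm{KL}(\xi'\|\xi'')$ is the divergence between the restrictions to $\mathcal Y_0$. Lemma A.4 applies, with $M_I$ the number of remaining rows whose set of selected points is $I$.

Suppose that $\nu_T>0$ and $|T|=k\ge2$. Then $T=\{(c,x_c):c\in B\}$ for a set $B$ of $k$ distinct pairs. Let $p(T)=\Pr(X_1^{(c)}=x_c\text{ for all }c\in B)$. We have

$$\nu_T\le n\pi^kp(T),\qquad\mu_{(c,x_c)}\ge n\pi P_c\{x_c\}/2 .$$

Fix distinct $a,b\in B$. The second deletion rule gives $r_{ab}(x_a,x_b)\le n$. The third gives $P_c\{x_c\}\ge\varepsilon/n$ for every other $c\in B$. Since $p(T)\le r_{ab}(x_a,x_b)P_a\{x_a\}P_b\{x_b\}$, it follows that

$$\frac{\nu_T^2}{\prod_{y\in T}\mu_y}\le2^k\pi^kn^{2-k}\Big(\frac n\varepsilon\Big)^{k-2}p(T)\min\{n,r_{ab}(x_a,x_b)\}.$$

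For fixed $B$, the sum of the right side over $(x_c)_{c\in B}$ is at most $2^kA^{-k}\delta$. There are at most $A^k/k!$ choices of $B$. Therefore

$$\mathrm{KL}(\xi'\|\xi'')\le\delta\sum_{k\ge2}\frac{k2^k}{k!}\le15\delta .$$

The triangle inequality along $\xi,\tilde\xi,\xi',\xi'',\xi^*$ now gives

$$H(\xi,\xi^*)\le(\sqrt8+2\sqrt{80}+\sqrt{15})\sqrt\delta\le25\sqrt\delta .$$

**Lower bounds.** Suppose that a statistic has variance at most $\sigma^2$ under each of two laws $P$ and $P'$, and that its two means differ by $\tau$. Centre it at the midpoint of the means. Apply the Cauchy–Schwarz inequality to $dP-dP'=(\sqrt{dP}-\sqrt{dP'})(\sqrt{dP}+\sqrt{dP'})$, and Chebyshev's inequality to the sign of the centred statistic. This gives

$$H^2\ge\frac{\tau^2}{4\sigma^2+\tau^2},\qquad\mathrm{TV}\ge1-\frac{8\sigma^2}{\tau^2}.$$

It is thus enough to find a statistic with $\tau^2/\sigma^2\ge\pi^2\kappa/32$.

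*Case $\kappa<2$.* Let $M$ be the number of points with a given label $a$, and take the statistic $(M-n\pi)^2-M$. Under $\xi^*$ it has mean $0$ and variance $2n^2\pi^2$. Under $\xi$, with $Y_i=W_i^{(a)}-\pi$, it equals

$$\sum_{i\ne i'}Y_iY_{i'}-2\pi\sum_iY_i-n\pi^2 .$$

Its mean is $-n\pi^2$, and its variance is at most $2n(n-1)\pi^2+n\pi^2\le2n^2\pi^2$. So we may take $\tau^2/\sigma^2=\pi^2/2$, which suffices.

*Case $\kappa\ge2$.* Let $a,b$ attain the maximum defining $\kappa$, and put $\psi=\min(n,r_{ab})$. Write $\mathrm E_1$ for expectation under the joint law of the two pairs, and $\mathrm E_0$ for expectation under $P_a\otimes P_b$. Then

$$\mathrm E_1\psi=\kappa,\qquad\mathrm E_0\psi^2\le\mathrm E_0[r_{ab}\psi]\le\kappa,\qquad\mathrm E_1\psi^2\le n\kappa .$$

Let $\psi_1(x)$ and $\psi_2(x')$ be the integrals of $\psi(x,x')$ over the other argument, under the corresponding marginal law. They lie in $[0,1]$ almost surely, because $\psi\le r_{ab}$. The centred kernel $\bar\psi=\psi-\psi_1-\psi_2+\mathrm E_0\psi$ therefore satisfies

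$$\mathrm E_1\bar\psi\ge\kappa-1\ge\kappa/2,\qquad\mathrm E_0\bar\psi^2\le\kappa,\qquad\mathrm E_1\bar\psi^2\le2n\kappa+8\le6n\kappa .$$

Take as statistic the sum of $\bar\psi(x,x')$ over all points $(a,x)$ and $(b,x')$ of the sample. Under $\xi^*$ it has mean $0$ and variance at most $n^2\pi^2\kappa$.

Under $\xi$, the sum of the terms coming from a single row has mean at least $n\pi^2\kappa/2$ and variance at most $6n^2\pi^2\kappa$. Each term coming from two different rows has conditional mean zero given either row. The sum of those terms is thus centred, is uncorrelated with the first sum, and has variance at most $2n^2\pi^2\kappa$. Hence $\tau^2/\sigma^2\ge\pi^2\kappa/32$.

The last assertion of the theorem follows because $\mathrm{TV}$ is the least value of $\Pr(\xi\ne\xi^*)$ over all couplings. ∎

## B Proofs of the propositions and corollaries

### Proof of Proposition 1

Since $h\le\sqrt2$, it is enough to consider $\delta\le\sqrt2$. By (i), the set $\{h\le\delta\}$ lies in a ball of radius $(\delta/c)^{1/\alpha}$. Put $t=c'(u\delta)^{1/\alpha}$, with the constant $c'$ so small that $t\le t_0$ and $2Kt^\alpha\le u\delta$. The set is covered by $O(u^{-q/\alpha})$ balls of radius $t$ centred in $\Theta$, uniformly in $\delta$. By (ii), each ball gives a bracket of size $u\delta$. ∎

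### Proof of Corollary 1

Use the coupling of Theorem 1, so that $\Delta\to0$ in probability. The suprema of $R$ and $R^*$ are finite, because the whole class $\{w_\theta\}$ has a square integrable envelope.

At each $\theta$, the smaller of $\max(1,R)$ and $\max(1,R^*)$ is at least $1-\Delta$ times the larger. Also $R(\theta_0)=R^*(\theta_0)=1$. Hence, over any set containing $\theta_0$, the suprema of $\log R$ and $\log R^*$ differ by at most $-\log(1-\Delta)$. Given its size $M$, the sample $\xi^*$ is i.i.d., and $M\to\infty$ in probability. This proves (ii).

For (i), the definition of $\Delta$ gives

$$R^*(\hat\theta_n)\ge R(\hat\theta_n)-\Delta\sup R\ge(1-o_P(1))\sup R^* .$$

Thus $e_n=\min\{1,\log\sup R^*-\log R^*(\hat\theta_n)\}$ has expectation tending to zero. By Markov's inequality, there are sets $I_n$ of integers larger than $m/2$ such that

$$\Pr(M\in I_n)\to1,\qquad\sup_{k\in I_n}\mathrm E[e_n\mid M=k]\to0 .$$

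Take any sequence $k_n\in I_n$. Conditionally on $M=k_n$, the estimator $\hat\theta_n$ is a randomized near-maximizer for an i.i.d. sample of size $k_n$. The conditional law of $M^\gamma(\hat\theta_n-\theta_0)$ therefore converges to $\mathcal L$. As the sequence was arbitrary, so does the unconditional law. Finally, $M/m\to1$ in probability. ∎

### Proof of Corollary 2

We check the conditions of Proposition 1 with $\alpha=1$. Condition (ii) follows from (a). By Fatou's lemma and the nonsingularity of $S$,

$$\liminf_{\theta\to\theta_0}\|w_\theta\|_{L_2(Q)}/\|\theta-\theta_0\|>0 .$$

The norm $\|w_\theta\|_{L_2(Q)}$ is continuous in $\theta$ and vanishes only at $\theta_0$. Compactness and (2) now give (i). So Assumption 1 holds.

The class $\{w_\theta\}$ has finite bracketing numbers, and hence obeys the uniform law of large numbers. By (2), near-maximizers in i.i.d. samples satisfy $h(\tilde\theta_k)^2\le o_P(1)$. They are therefore consistent.

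We use Theorem 5.23 and Lemma 19.31 of van der Vaart (1998). Their hypotheses are a square integrable Lipschitz constant, differentiability at $\theta_0$, a nonsingular quadratic expansion of the expected criterion, and consistency. All of these are now available. Let $Z_k\rightsquigarrow N(0,S/A)$ be the normalized score. The conclusions are that

$$\sqrt k(\tilde\theta_k-\theta_0)=AS^{-1}Z_k+o_P(1),$$

and that the log-likelihood ratio at $\theta_0+t/\sqrt k$ equals $t^\top Z_k-t^\top St/(2A)+o_P(1)$ whenever $t=O_P(1)$.

The two i.i.d. limits are thus $N(0,AS^{-1})$ and $\chi_q^2$. Apply Corollary 1 and recall that $m=n\pi_nA$. ∎

### Proof of Proposition 2

Pairs that do not involve $U$ contribute a factor one to both likelihood ratios. Discarding them multiplies $h$ and the $L_2(Q)$ norm by the same constant, which leaves Assumption 1 unchanged. We may therefore work with the other $A_0\ge2$ pairs. Write $\varepsilon=A_0\pi$ and $m=n\varepsilon$. All constants below are absolute.

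The density lies in $[\frac12,\frac32]$, so $w_\theta$ is its logarithm, and $c\theta_1\le h(\theta)\le\theta_1$. The set $\{h\le\delta\}$ is thus contained in $\{\theta_1\le b\}$, where $b=\min(\delta/c,\frac12)$. Cut this region into $O(u^{-3})$ rectangles with sides at most $ub$ and $u^2$. On a rectangle whose second side is the interval $\mathcal I$, the oscillation of $w_\theta$ is at most $Kb(u+\mathbf 1_{\mathcal I})$. This function has norm at most $2Kbu$. Rescaling $u$ gives Assumption 1.

*(i)* Take $k$ independent copies of $U$, with empirical distribution function $F_k$. For fixed $\theta_2=v$, the likelihood is binomial in the mass $v+\theta_1v(1-v)$ of $[0,v]$. By Taylor's formula, twice the profile log-likelihood ratio is

$$\frac{k\max\{F_k(v)-v,0\}^2}{v(1-v)}+o_P(1),$$

uniformly in $v\in[\frac14,\frac34]$. Donsker's theorem and Corollary 1(ii) give the result.

*(ii)* Fix $\theta_1=t=\sqrt\varepsilon$ and let $\theta_2=v$ vary. Since $mt^2\le2$, these parameters lie in $\Theta(\sqrt2)$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives $\lambda w_{(t,v)}\ge-2$.

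A given row has at least two selected pairs and $U\in(\frac14,\frac34)$ with probability at least

$$\tfrac12\binom{A_0}2\pi^2(1-\varepsilon)\ge\varepsilon^2/12 .$$

So some row has this property with probability at least $c_0=1-e^{-1/12}$. By Lemma A.2 applied to $\xi^*$, there is $c_1\in(0,1)$ such that $\inf_vR^*(t,v)\ge c_1$ with probability at least $1-c_0/2$. Under any coupling, both events occur with probability at least $c_0/2$.

Each sample point with $U=v$ makes the log-likelihood jump at $v$ by

$$\log\frac{1+t(1-v)}{1-tv}\ge\frac t2 .$$

Almost surely, the values of $U$ in $\xi^*$ are distinct. At a value repeated in $\xi$, the difference $\log R-\log R^*$ therefore jumps by at least $t/2$. The supremum of its absolute value is then at least $t/4$. On the two events above, $\Delta\ge c_1(1-e^{-t/4})\ge c_1t/8$. ∎

### Proof of Proposition 3

The lower bound is Lemma A.3. For the upper bound, we begin with an estimate for strongly log-concave densities.

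Let $p=e^{-\phi}$ be a density on $\mathbf R^k\times\mathbf R^k$, where the eigenvalues of $\nabla^2\phi$ lie in $[\alpha,\beta]$ and $\alpha>0$. We claim that

$$\iint p(u\mid v)\,p(v\mid u)\,du\,dv\le(\beta/\alpha)^{2k}.\tag{6}$$

Put $\omega=\int_{\mathbf R^k}e^{-\beta\|t\|^2/2}dt$. We have $\phi(u+t,v)\le\phi(u,v)+t^\top\nabla_u\phi+\beta\|t\|^2/2$. Exponentiating and integrating over $t$ gives

$$p(u\mid v)\le\omega^{-1}\exp\{-\|\nabla_u\phi\|^2/(2\beta)\}.$$

The same holds with $u$ and $v$ exchanged. Moreover, $\|\nabla\phi\|$ is at least $\alpha$ times the distance to the minimizer of $\phi$. Multiplying the two bounds and integrating proves (6).

The left side of (6) is one plus the $\chi^2$-divergence of the joint law from the product of its marginals. It cannot increase when $u$ and $v$ are transformed separately.

Now write $X_{1j}$ as a nondecreasing function of $Z_j$, where $Z$ is Gaussian with the given correlation matrix. If $a$ and $b$ are disjoint, (6) with $k=2$ gives $\mathrm E\,r_{ab}\le\varrho^4$.

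Let $a=\{j,l\}$ and $b=\{j,l'\}$, and fix $x\in V_j$. The event $X_{1j}=x$ confines $Z_j$ to an interval. Let $\Omega$ be the precision matrix of $(Z_j,Z_l,Z_{l'})$, with block $1$ corresponding to $Z_j$ and block $2$ to the other two variables. Differentiation under the integral shows that the conditional density $e^{-\phi}$ of $(Z_l,Z_{l'})$ satisfies

$$\nabla^2\phi=\Omega_{22}-\mathrm{Var}(Z_j\mid Z_l,Z_{l'},X_{1j}=x)\,\Omega_{21}\Omega_{12}.$$

Restricting a normal law to an interval does not increase its variance, so the variance above lies in $[0,1/\Omega_{11}]$. Hence $\nabla^2\phi$ lies between $\mathrm{Cov}(Z_l,Z_{l'})^{-1}$ and $\Omega_{22}$. Thus (6) applies with $k=1$ and $\beta/\alpha=\varrho$.

On the event $X_{1j}=x$, the function $r_{ab}$ equals $1/p_j(x)$ times the corresponding conditional density ratio for $(X_{1l},X_{1l'})$. Therefore $\mathrm E[r_{ab}\mathbf 1\{X_{1j}=x\}]\le\varrho^2$. Summing over $x$ and using (5), we get

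$$\mathrm E\min(n,r_{ab})\le\varrho^2|V_j|+n\Pr(X_{1j}\notin V_j)\le\varrho^2D_n .$$

It remains to evaluate $D_n$. It is bounded for finitely supported marginals, and equals $n$ for continuous ones. In the two other cases, $p_j(x+1)/p_j(x)$ is eventually below a constant less than one, so $n\Pr(X_{1j}\notin V_j)=O(1)$. Finally, $-\log p_j(x)$ is of order $x\log x$ for Poisson laws and of order $x$ for negative binomial laws. So $|V_j|$ is of order $\log n/\log\log n$ and $\log n$ respectively. ∎

## C Proofs of the lemmas

### Proof of Lemma A.1

Let $p=1-(1-\pi)^A\le\varepsilon$. The number of rows with a selected pair is binomial with parameters $(n,p)$ for $\xi$, and Poisson with mean $np$ for $\tilde\xi$. Given that number, the two point measures have the same law. By Theorem 1 of Kontoyiannis et al. (2005), the Kullback–Leibler divergence of this binomial law from this Poisson law is at most $p^2/(1-p)$. This is at most $2\varepsilon^2$. ∎

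### Proof of Lemma A.2

In $L_2(\lambda)$, the class is covered by $e^{\mathcal E(u)}$ brackets of size $u\rho$. By (2), its members have norm at most $4\rho$. Take $u=1$ and choose one member of the class in each bracket that meets it. Let $F_\rho$ be the maximum, over those brackets, of the absolute value of the chosen member plus the width of the bracket. Then $F_\rho$ is an envelope, and $\lambda F_\rho^2\le25e^{\mathcal E(1)}\rho^2$.

Since $\Gamma$ is positive, it maps brackets to brackets. In $L_2(\mu)$, the image class $\mathcal F$ is thus covered by $e^{\mathcal E(u)}$ brackets of size $u\rho\sqrt v$. Its envelope $F=\Gamma F_\rho$ has norm at most $K\rho\sqrt v$.

Let $t$ be the mass of $\mu$, and let $\mathbb G_k$ be the empirical process of $k$ independent draws from $P=\mu/t$. Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996) give, with a universal constant and for all $k$,

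$$\Big(\mathrm E\sup_{f\in\mathcal F}|\mathbb G_kf|^2\Big)^{1/2}\le K\int_0^{\|F\|_{L_2(P)}}\sqrt{1+\log N_{[\,]}(z,\mathcal F,L_2(P))}\,dz,$$

where $N_{[\,]}$ is the bracketing number. The right side is at most $K\rho\sqrt{v/t}$.

If $M$ is the number of points of $\Xi$, then

$$(\Xi-\mu)f=\sqrt M\,\mathbb G_Mf+(M-t)Pf .$$

Conditioning on $M$ bounds the second moment of the supremum of the first term by $Kv\rho^2$. For the second term, use $\mathrm E(M-t)^2=t$ and $t(Pf)^2\le\mu f^2\le16v\rho^2$. ∎

### Proof of Lemma A.3

The inequality $D_n\ge1$ is immediate. Let $j$ attain the maximum defining $D_n$. Since $d\ge3$, there are distinct pairs $a,b$ that both contain $j$. Define

$$\psi(x,x')=\mathbf 1\{x_j=x_j'\}\min\{n,1/p_j(x_j)\}.$$

With $\mathrm E_0$ and $\mathrm E_1$ as in the proof of Theorem 2, we have $\mathrm E_1\psi=D_n$ and

$$\mathrm E_0\psi^2=\sum_zp_j(z)^2\min\{n,1/p_j(z)\}^2\le D_n .$$

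Where $\psi\le2r_{ab}$, we have $\psi\le2\min(n,r_{ab})$. Where $\psi>2r_{ab}$, the density $r_{ab}$ is finite, so this set contributes at most $\mathrm E_0\psi^2/2$ to $\mathrm E_1\psi$. Hence $D_n\le2\kappa_n+D_n/2$. ∎

### Proof of Lemma A.4

Write $\nu_y=\nu_{\{y\}}$ and $e_y=\mathbf 1_{\{y\}}$. Let $\Pi$ be the product Poisson law in the statement, and let $f>0$ be the density of $Z$ relative to $\Pi$. The logarithmic Sobolev inequality of Bobkov and Ledoux (1998, Corollary 4), in its product form, states that

$$\Pi(f\log f)\le\sum_y\nu_y\int\frac{\{f(z+e_y)-f(z)\}^2}{f(z)}\,\Pi(dz).\tag{7}$$

We identify each integral as a $\chi^2$-divergence. First,

$$f(z+e_y)\,\Pi\{z\}=(z_y+1)\Pr(Z=z+e_y)/\nu_y .$$

Second, the size-bias identity for Poisson variables gives, for bounded $\varphi$,

$$\mathrm E[Z_y\,\varphi(Z-e_y)]=\sum_{I\ni y}\mu_I\,\mathrm E\,\varphi(Z+\mathbf 1_{I\setminus\{y\}}).$$

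Thus $f(z+e_y)\Pi\{z\}$ is the mass function of $Z+\mathbf 1_U$, where $U$ is an independent random set equal to $I\setminus\{y\}$ with probability $\mu_I/\nu_y$, for $I\ni y$. The integral in (7) is therefore $\chi^2(Z+\mathbf 1_U\,\|\,Z)$.

Let $Z^0=\sum_xM_{\{x\}}e_x$. Adding the independent vector $Z-Z^0$ cannot increase a divergence, so the integral is at most $\chi^2(Z^0+\mathbf 1_U\,\|\,Z^0)$. The density of $Z^0+\mathbf 1_U$ relative to $Z^0$, at $z$, is $\mathrm E\prod_{x\in U}(z_x/\mu_x)$. With $U'$ an independent copy of $U$, it follows that

$$\chi^2(Z^0+\mathbf 1_U\,\|\,Z^0)=\mathrm E\prod_{x\in U\cap U'}\Big(1+\frac1{\mu_x}\Big)-1=\sum_{V\ne\emptyset,\ y\notin V}\frac{\Pr(V\subset U)^2}{\prod_{x\in V}\mu_x}.$$

Here $\Pr(V\subset U)=\nu_{V\cup\{y\}}/\nu_y$. Substitute this in (7) and use $\nu_y\ge\mu_y$. Each set $T$ with $|T|\ge2$ arises as $V\cup\{y\}$ in exactly $|T|$ ways, which gives the stated bound. ∎
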